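# Estimation of non-linear functions of non-sparse coefficients under an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which non-linear functions of the coefficients can be estimated in fixed-design linear regression, when the coefficients are drawn independently from an unknown sub-exponential distribution. The answer holds for every design and every dimension. It is given by the numbers $N_k=\sum_{i,j}M_{ij}^k$, where $\mathbf M$ is the resolution matrix of ridge regression. The minimax risk for the $k$-th cumulant of the coefficients is of order $1/(1+N_k)$. If all the $N_k$ diverge, then the whole distribution can be estimated consistently. Otherwise, $p^{-1}\sum_j f(\beta_j)$ can be estimated, for continuous $f$, exactly when $f$ is a polynomial of degree less than the first $k$ for which $N_k$ does not diverge. We also give a necessary and sufficient condition for estimating the proportion of non-zero coefficients. For bounded symmetric coefficients, we find the minimax Wasserstein rate under every design whose columns are bounded relative to the noise.

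**MSC 2020 subject classifications:** Primary 62J05, 62C20; secondary 62C12, 62G05.

**Keywords and phrases:** High-dimensional regression, non-linear functionals, cumulants, empirical Bayes, leverage.

## 1. Introduction

The question studied here comes from the brain imaging data analyzed by Azriel and Schwartzman (2020), where a behavioral score of $n=139$ subjects is regressed on cortical thickness at $p=81924$ locations. The predictors are strongly correlated and the signal appears weak and widespread. Treating the design $\mathbf X$ as fixed, these authors showed that least squares is minimax for every identifiable projection $\mathbf a^T\boldsymbol\beta$, and they described when it is consistent. They closed by asking when non-linear functions of $\boldsymbol\beta$, such as its squared norm or its number of non-zero entries, can be estimated consistently.

When $p>n$ this question needs an assumption on $\boldsymbol\beta$. Suppose that $f$ is continuous, that $\sum_jf(\beta_j)$ is a function of $\mathbf X\boldsymbol\beta$, and that $\mathbf X\mathbf u=0$ with, say, $u_1\neq0$. Then $f(\beta_1+tu_1)-f(\beta_1)$ does not depend on $\beta_1$, so $f$ is affine. We therefore use the standard random effects description of a non-sparse signal: the coefficients are independent draws from an unknown distribution $g$. The design remains fixed and arbitrary.

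Much is known about second moments. Under random designs the squared norm was studied by Dicker (2014) and Janson et al. (2017). Under random effects it is a variance component (Rao, 1971; Dicker and Erdogdu, 2017). In genetics, the second moment, the fourth moment and the full distribution of effects are estimated by Bulik-Sullivan et al. (2015), O'Connor et al. (2019) and O'Connor (2021), respectively. For independent normal means, the proportion of non-zero effects and the distribution $g$ were treated by Jin (2008) and Wu and Yang (2020). Han and Zhang (2026) allow correlated noise, with rates that depend on the largest eigenvalue of the correlation matrix. A recent preprint (arXiv:2612.26386) treats functionals of a fixed $\boldsymbol\beta$ under random designs whose covariance has a uniformly random eigenbasis.

In regression, likelihood-based estimators of $g$ were shown to be consistent, under conditions on the design, by Mukherjee et al. (2023) and Fan et al. (2023). The work closest to ours is Fan et al. (2026). They develop a method of moments and identify $n=p^{1-o(1)}$ as the sample size needed for consistency, again under conditions on the design. Our estimator is also a method of moments. What is new is a pair of matching upper and lower bounds that hold for each individual design, with constants that do not depend on it. They yield conditions that are both necessary and sufficient.

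For noise variance $\sigma^2$, put
$$
\mathbf M=\mathbf X^T(\mathbf X\mathbf X^T+\sigma^2\mathbf I)^{-}\mathbf X,\qquad N_k=\sum_{i,j=1}^pM_{ij}^k,
$$
where the superscript $-$ denotes the Moore–Penrose inverse. We show that $N_k$ is the effective sample size for the $k$-th cumulant of $g$. In particular:

- The normalized squared norm can be estimated consistently iff $N_1\to\infty$ and $N_2\to\infty$.
- The distribution $g$ can be estimated consistently iff $N_k\to\infty$ for every $k$.
- If the non-zero effects have a continuous distribution, their proportion can be estimated consistently iff $\sum_jM_{jj}^k\to\infty$ for every $k$.

Section 2 defines the model and the estimator, and Section 3 gives its minimax property. Section 4 characterizes the functions that can be estimated, and Section 5 applies the results to specific designs. Section 6 discusses what remains open. All proofs are in the appendices.

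## 2. The use of ridge estimates

### 2.1. Model

We observe
$$
\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \beta_1,\dots,\beta_p\overset{i.i.d.}{\sim}g,\qquad \boldsymbol\varepsilon\sim N(0,\boldsymbol\Omega), \tag{1}
$$
with $\boldsymbol\varepsilon$ independent of $\boldsymbol\beta$. The $n\times p$ matrix $\mathbf X$, with columns $\mathbf x_j$, is fixed. The covariance $\boldsymbol\Omega$ is known and may be singular. Ordinary regression is the case $\boldsymbol\Omega=\sigma^2\mathbf I$, and correlated z-scores are the case $\mathbf X=\mathbf I$. The law of $\mathbf Y$ is denoted by $P_g$.

The distribution $g$ belongs to
$$
\mathcal G=\Big\{g:\int e^{|x|}\,dg(x)\le3\Big\}.
$$
This class contains $N(0,1)$ and all distributions on $[-1,1]$. It is compact under weak convergence, which on $\mathcal G$ is metrized by the Wasserstein distance $W_1$. The cumulants $\kappa_k=\kappa_k(g)$ are continuous on $\mathcal G$ and determine $g$.

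Throughout, $f$ is a continuous function of at most polynomial growth and $\theta_f(g)=\int f\,dg$. The realized average $p^{-1}\sum_jf(\beta_j)$ differs from $\theta_f(g)$ by $O_P(p^{-1/2})$, so our consistency results apply to both. The minimax risk of a real functional $F$ is
$$
R(F)=\inf_{\tilde\theta}\sup_{g\in\mathcal G}E_g\{\tilde\theta-F(g)\}^2 .
$$

### 2.2. Effective sample sizes

Define the ridge estimate and its resolution matrix by
$$
\hat{\boldsymbol\beta}=\mathbf X^T(\mathbf X\mathbf X^T+\boldsymbol\Omega)^-\mathbf Y,\qquad \mathbf M=\mathbf X^T(\mathbf X\mathbf X^T+\boldsymbol\Omega)^-\mathbf X .
$$
Then $E(\hat{\boldsymbol\beta}\mid\boldsymbol\beta)=\mathbf M\boldsymbol\beta$ and $0\preceq\mathbf M\preceq\mathbf I$. Without noise, $\mathbf M$ is the projection onto the identifiable directions used by Azriel and Schwartzman (2020). Let
$$
\ell_j=M_{jj},\qquad s_{j,k}=\sum_{i=1}^pM_{ij}^k,\qquad N_k=\sum_{j=1}^ps_{j,k}.
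$$
All powers are taken entry by entry. We call $\ell_j$ the leverage of the $j$-th predictor.

**Proposition 1.**

*(I) $N_k\ge0$ for all $k$. If $k$ is even and $l\ge k$, then $N_l\le N_k$.*

*(II) $\sum_j\ell_j\le\operatorname{rank}\mathbf X$. For even $k$, $\ \sum_j\ell_j^k\le N_k\le\sum_j\ell_j^{k-1}$.*

*(III) If $0\preceq\mathbf M'\preceq\mathbf M''$, then $\sum_{i,j}(M'_{ij})^k\le\sum_{i,j}(M''_{ij})^k$. Multiplying $\mathbf X$ by $c\ge1$ multiplies $N_k$ by a factor between $1$ and $c^{2k}$.*

By Part (III), the unit in which the coefficients are measured affects only constants.

### 2.3. The cumulant estimator

The cumulant generating function of $\hat\beta_j$ is
$$
\log E_ge^{z\hat\beta_j}=(\ell_j-s_{j,2})\frac{z^2}2+\sum_{a\ge1}\kappa_as_{j,a}\frac{z^a}{a!}. \tag{2}
$$
Write $[z^k]$ for the coefficient of $z^k$ in a power series. Given $\hat\kappa_1,\dots,\hat\kappa_{k-1}$, define $\hat\kappa_k$ by
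$$
\sum_{j=1}^p[z^k]\exp\Big\{z\hat\beta_j-(\ell_j-s_{j,2})\frac{z^2}2-\sum_{a=1}^k\hat\kappa_as_{j,a}\frac{z^a}{a!}\Big\}=0. \tag{3}
$$
This equation is linear in $\hat\kappa_k$, with coefficient $-N_k/k!$. If $N_k=0$ we set $\hat\kappa_k=0$. For example,
$$
\hat\kappa_1=\frac1{N_1}\sum_j\hat\beta_j,\qquad \hat\kappa_2=\frac1{N_2}\sum_j\big\{(\hat\beta_j-\hat\kappa_1s_{j,1})^2-\ell_j+s_{j,2}\big\}.
$$
The first is a normalized linear projection, and the second is a quadratic estimator of the type considered by Rao (1971). At the true cumulants, the summands in (3) are normalized Appell polynomials (Avram and Taqqu, 1987).

## 3. Properties of the cumulant estimator

**Theorem 1.** *The following hold for all $n$, $p$, $\mathbf X$ and $\boldsymbol\Omega$.*

*(I)* (Error bound) *For every $k\ge1$ and $g\in\mathcal G$,*
$$
N_k\,E_g(\hat\kappa_k-\kappa_k)^2\le(8k)^{6k}.
$$

*(II)* (Cumulants) *There are positive constants $c_k,C_k$, depending only on $k$, such that*
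$$
\frac{c_k}{1+N_k}\le R(\kappa_k)\le\frac{C_k}{1+N_k}.
$$

*(III)* (Polynomials) *If $f$ is a polynomial of degree $d\ge1$, there are positive constants $c_f,C_f$, depending only on $f$, such that*
$$
\frac{c_f}{1+\min_{k\le d}N_k}\le R(\theta_f)\le\frac{C_f}{1+\min_{k\le d}N_k}.
$$

Part (I) holds even if the cumulants of lower order, which enter (3), cannot be estimated at all. The reason is that $N_a$ is the squared norm of the tensor through which $\kappa_a$ acts on the data. An error in $\hat\kappa_a$ therefore reaches later equations with a weight proportional to at most $\sqrt{N_a}$, which offsets its size.

The lower bound uses a path of distributions along which $\kappa_k$ moves and all other cumulants stay fixed. Along this path, the joint density of the coefficients changes by a sum of $k$-th partial derivatives. Each derivative can be replaced by a derivative in the shortest direction that has the same effect on $\mathbf Y$, and this produces the same tensor as in the upper bound. For $k=1$ the replacement is the idea behind the Fisher information inequalities of Stam (1959) and Zamir (1998).

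## 4. Non-linear functions of the coefficients

In Sections 4.1–4.3 we consider any sequence of models (1) with $p\to\infty$. A functional is *estimable* on a class of distributions if some sequence of estimators converges to it in probability, for each fixed $g$ in the class. Define the *order* of the sequence of designs by
$$
k^*=\min\{k\ge1:\ N_k\not\to\infty\},\qquad \min\emptyset=\infty .
$$

### 4.1. Averages

**Theorem 2.** *For every sequence of designs:*

*(I) If $k^*=\infty$, then $g$ (in $W_1$) and every $\theta_f$ are estimable on $\mathcal G$.*

*(II) If $k^*<\infty$, then $g$ is not estimable, and $\theta_f$ is estimable on $\mathcal G$ iff $f$ is a polynomial of degree less than $k^*$.*

*In the estimable cases the convergence can be made uniform over $\mathcal G$.*

Thus a design that allows estimation of one non-polynomial average, such as $p^{-1}\|\boldsymbol\beta\|_1$, allows estimation of all of them. Taking $f(x)=x^2$ shows that $p^{-1}\|\boldsymbol\beta\|^2$ is estimable iff $\mathbf 1^T\mathbf M\mathbf 1\to\infty$ and $\operatorname{tr}(\mathbf M^2)\to\infty$.

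### 4.2. General functionals

The characterization extends beyond averages. Let $\mathcal G_s$ consist of the members of $\mathcal G$ that are symmetric about zero.

**Theorem 3.**

*(I) Suppose that $k^*=\infty$ or that $N_{k^*}+N_{k^*+1}\not\to\infty$. Then a continuous functional is estimable on $\mathcal G$ iff it is determined by the moments of order less than $k^*$.*

*(II) For every sequence of designs, the same equivalence holds on $\mathcal G_s$, with $k^*$ replaced by the smallest even $k$ for which $N_k\not\to\infty$.*

The assumption in (I) holds whenever $k^*$ is even or $\mathbf M$ has non-negative entries. It rules out cancellations at odd orders, as in $Y_i=\beta_{2i-1}-\beta_{2i}$. In that design the odd $N_k$ vanish, while all even cumulants are estimable.

### 4.3. The number of non-zero coefficients

Let $\mathcal G_0$ consist of the members of $\mathcal G$ that have no atom except possibly at zero. The proportion $\pi(g)=1-g(\{0\})$ is not a continuous functional, so it requires a separate argument.

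**Theorem 4.** *For every sequence of designs, $\pi$ is estimable on $\mathcal G_0$ iff*
$$
\sum_{j=1}^p\ell_j^k\to\infty\quad\text{for every }k\ge1 .
$$

Consistency here is pointwise in $g$. The necessity part holds even when there is no noise.

### 4.4. The rate for the distribution

Let $\mathcal S$ be the class of symmetric distributions on $[-1,1]$. For a given design, let $K$ be the largest even $k\ge2$ with $N_k\ge k^k$, and let $K=0$ if there is none.

**Theorem 5.**

*(I) There is an absolute constant $C$ such that, for every design,*
$$
\inf_{\tilde g}\sup_{g\in\mathcal S}E_gW_1(\tilde g,g)\le\frac C{1+K}.
$$

*(II) If $\mathbf x_j\mathbf x_j^T\preceq B^2\boldsymbol\Omega$ for all $j$, then this minimax risk is at least $c_B/(1+K)$, where $c_B>0$ depends only on $B$.*

For $\boldsymbol\Omega=\sigma^2\mathbf I$ the condition in (II) is $\|\mathbf x_j\|\le B\sigma$, which places no restriction on the correlations. It holds in the usual non-sparse scaling with $p\ge n$ and $\sigma\asymp1$. There the predictors are standardized and the coefficients are of order $p^{-1/2}$, so that $\|\mathbf x_j\|^2=n/p$ in our units.

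Suppose in addition that all leverages are within a constant factor of their maximum $\ell$. By Proposition 1(II), the minimax rate is then
$$
\min\Big\{1,\ \frac{\log\log p+\log(1/\ell)}{\log p}\Big\}.
$$
For independent normal means $\ell=1/2$, and this is the rate found by Wu and Yang (2020).

## 5. Analysis of specific designs

### 5.1. Correlated z-scores

Let $\mathbf X=\mathbf I$ and let $\boldsymbol\Omega=\boldsymbol\Sigma$ be a correlation matrix. Then $\mathbf Y$ is a vector of z-scores with means $\beta_j$, and $\mathbf M=(\mathbf I+\boldsymbol\Sigma)^{-1}$.

**Proposition 2.** *For every correlation matrix and every $k\ge2$, $\ N_k\ge p/\{2(2k+3)^k\}$. Consequently, for every sequence of correlation matrices:*

*(I) Each cumulant of order at least two can be estimated at rate $p^{-1/2}$.*

*(II) The law of $\beta_1-E\beta_1$ is estimable on $\mathcal G$, and $\pi$ is estimable on $\mathcal G_0$.*

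*(III) The distribution $g$ is estimable on $\mathcal G$ iff $\mathbf 1^T(\mathbf I+\boldsymbol\Sigma)^{-1}\mathbf 1\to\infty$.*

Under exchangeable correlation $\rho>0$ we have $N_1\le1/\rho$. This agrees with the finding of Azriel and Schwartzman (2020) that the average signal cannot be estimated in that case. Proposition 2 shows that, for independent effects, the location is the only feature of $g$ that a known correlation can hide.

### 5.2. Independent and block designs

**Proposition 3.** *Let $\boldsymbol\Omega=\mathbf I$, $n\le p$ and $n\to\infty$.*

*(I) Let the entries of $\mathbf X$ be i.i.d. $N(0,1/p)$. Then $N_1$ and $N_2$ diverge in probability. For $k\ge3$, $N_k$ diverges in probability iff $n/p^{1-1/k}\to\infty$.*

*(II) Let the rows of $\mathbf X$ have disjoint supports, each with $p/n$ entries equal to $\sqrt{n/p}$. Then $N_k=2^{-k}n^{k-1}/p^{k-2}$.*

In both designs all orders diverge exactly when $n=p^{1-o(1)}$. This is the threshold of Fan et al. (2026), who also consider the block design. The thresholds for individual moments differ: the fourth moment needs $n\gg p^{3/4}$ with independent predictors, but only $n\gg p^{2/3}$ with blocks. By Proposition 1(II), these are the two extremes among designs whose leverages are of order $n/p$.

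### 5.3. The brain imaging design

We have not reanalyzed the imaging data, but its reported dimensions are informative. The rank is $136$, so the average leverage is below $0.0017$, whatever the noise level. By Proposition 1, $N_k\le136\max_j\ell_j^2$ for all $k\ge4$. Unless some location has leverage above $0.085$, which is more than fifty times the average, all these effective sample sizes are below one. In that case the theory gives no reason to expect a useful estimate of the number of affected locations under (1).

## 6. Final remarks

The numbers $N_k$ can be computed before the response is observed. They can therefore be used to decide which features of the signal a planned study could reveal. The constants in Theorem 1 are crude, and practical confidence intervals would need a distributional result for $\hat\kappa_k$.

Two cases are not covered. Theorem 3 leaves out general functionals of an asymmetric $g$ when odd orders cancel, although Theorems 1 and 2 settle cumulants and averages there. Also, the lower bounds of Theorem 1 use distributions with exponential tails. On a smaller class, a cumulant lost to cancellation might be recoverable from the others.

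We have also assumed a known noise covariance and independent coefficients. Spatially dependent coefficients are of particular interest in imaging, and we do not know what replaces $N_k$ for them.

## Appendix A: Auxiliary results

### A.1. Notation

Let $m=p+n$, $\mathbf A=(\mathbf X,\boldsymbol\Omega^{1/2})$ and $\boldsymbol\xi=(\boldsymbol\beta,\boldsymbol\zeta)$, with $\boldsymbol\zeta\sim N(0,\mathbf I_n)$. We may write $\mathbf Y=\mathbf A\boldsymbol\xi$. The coordinates of $\boldsymbol\xi$ are independent and satisfy $Ee^{|\xi_i|}\le3$.

Let $\mathbf Q=\mathbf A^T(\mathbf A\mathbf A^T)^-\mathbf A$. This is an orthogonal projection whose upper left $p\times p$ block is $\mathbf M$. For $j\le p$ put $\mathbf v_j=\mathbf Q\mathbf e_j$, where $\mathbf e_j$ is the $j$-th unit vector. Then
$$
\mathbf v_i^T\mathbf v_j=M_{ij},\qquad \mathbf v_j^T\boldsymbol\xi=\hat\beta_j,\qquad \mathbf A\mathbf v_j=\mathbf A\mathbf e_j=\mathbf x_j. \tag{4}
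$$
With the Frobenius inner product, the tensors $T_k=\sum_{j\le p}\mathbf v_j^{\otimes k}$ satisfy
$$
\langle T_k,\mathbf v_j^{\otimes k}\rangle=s_{j,k},\qquad\|T_k\|^2=N_k. \tag{5}
$$

We write TV for total variation distance. Le Cam's two-point bound states that, for any metric and any estimator $\tilde\theta$,
$$
E_g\operatorname{dist}(\tilde\theta,F(g))+E_{g'}\operatorname{dist}(\tilde\theta,F(g'))\ge\operatorname{dist}(F(g),F(g'))\{1-\mathrm{TV}(P_g,P_{g'})\}. \tag{6}
$$
Also, if $F$ is estimable and $F(g)\ne F(g')$, then $\mathrm{TV}(P_g,P_{g'})\to1$. Unless stated otherwise, constants do not depend on $n$, $p$, $\mathbf X$ or $\boldsymbol\Omega$.

### A.2. A moment inequality

Let $H_{i,a}$ be a function of $\xi_i$, with $H_{i,0}=1$ and $EH_{i,a}=0$ for $a\ge1$. Let $T$ be a symmetric tensor of order $k$ on $\mathbb R^m$. For a multi-index $\alpha$ with $|\alpha|=k$, let $T_\alpha$ be the common value of the entries of $T$ in which each index $i$ occurs $\alpha_i$ times. Define the linear map
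$$
J(T)=\sum_{|\alpha|=k}T_\alpha\prod_{i=1}^mH_{i,\alpha_i}.
$$
For $k=0$ this means $J(T)=T$.

**Lemma 1.** *If $q\ge2$ and $\|H_{i,a}\|_q\le\Lambda^a$ for all $i$ and $a\le k$, then $\|J(T)\|_q\le(q\Lambda)^k\|T\|$.*

*Proof.* Rio (2009, Proposition 2.1) showed that $\|U+V\|_q^2\le\|U\|_q^2+(q-1)\|V\|_q^2$ whenever $q\ge2$ and $E(V\mid U)=0$. For $S\subset\{1,\dots,m\}$, let $f_S$ be a function of $(\xi_i)_{i\in S}$ that has mean zero in each argument. We claim that
$$
\Big\|\sum_Sf_S\Big\|_q^2\le\sum_S(q-1)^{|S|}\|f_S\|_q^2. \tag{7}
$$
Use induction on $m$. Let $U$ be the sum over $S\not\ni m$ and $V$ the sum over $S\ni m$. The induction hypothesis applies to $U$. Applied conditionally on $\xi_m$, it gives
$$
\{E(|V|^q\mid\xi_m)\}^{2/q}\le\sum_{S\ni m}(q-1)^{|S|-1}\{E(|f_S|^q\mid\xi_m)\}^{2/q}.
$$
Taking $L^{q/2}$ norms and using Rio's inequality proves (7).

Now let $f_S$ collect the terms of $J(T)$ in which $\alpha$ has support $S$. There are at most $2^k$ such terms, so
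$$
\|f_S\|_q^2\le2^k\Lambda^{2k}\sum_{\operatorname{supp}\alpha=S}T_\alpha^2.
$$
The lemma follows from (7), since $|S|\le k$, $\sum_\alpha T_\alpha^2\le\|T\|^2$ and $2(q-1)\le q^2$. □

### A.3. The effect of perturbing $g$

Suppose that $g$ is a density, and let $\rho_i$ be the density of $\xi_i$. Fix a Borel set $\mathcal E\subset\mathbb R^n$ and put $\Phi(\mathbf y)=1\{\mathbf A\mathbf y\in\mathcal E\}$ for $\mathbf y\in\mathbb R^m$. For an integrable function $u$ define
$$
D_g(u)=\sum_{j=1}^p\int\Phi(\mathbf y)\,u(y_j)\prod_{i\ne j}\rho_i(y_i)\,d\mathbf y .
$$
If $g_t$ is a differentiable path of densities and $g_t+|\partial_tg_t|$ is dominated by an integrable function, then
$$
\frac d{dt}P_{g_t}(\mathcal E)=D_{g_t}(\partial_tg_t). \tag{8}
$$

**Lemma 2.** *Let $g$ be a smooth positive density and $w$ a smooth function, with $|g^{(l)}|+|w^{(l)}|\le C_0g$ for $0\le l\le k$. There is a constant $C$, depending only on $k$ and $C_0$, such that:*

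*(I) $|D_g(g^{(k)})|\le C\sqrt{N_k}$.*

*(II) If $k$ is even, $|D_g(w^{(k)})|\le C\sqrt{N_k}$.*

*Proof.* Let $\psi_j(\mathbf y)=w(y_j)\prod_{i\ne j}\rho_i(y_i)$, and write $\partial_{\mathbf v}$ for the derivative in direction $\mathbf v$. By (4), $\Phi$ is invariant under translation along $\mathbf e_j-\mathbf v_j$. Hence $\int\Phi\,\partial_{\mathbf e_j-\mathbf v_j}\psi=0$ for every smooth $\psi$ that is integrable together with its gradient. Since
$$
\partial_{\mathbf e_j}^k-\partial_{\mathbf v_j}^k=\partial_{\mathbf e_j-\mathbf v_j}\sum_{l<k}\partial_{\mathbf e_j}^l\partial_{\mathbf v_j}^{k-1-l},
$$
we obtain
$$
D_g(w^{(k)})=\sum_j\int\Phi\,\partial_{\mathbf e_j}^k\psi_j=\sum_j\int\Phi\,\partial_{\mathbf v_j}^k\psi_j .
$$
Put $H_{i,a}=\rho_i^{(a)}(\xi_i)/\{a!\rho_i(\xi_i)\}$ and $G_{j,a}=w^{(a)}(\xi_j)/\{a!g(\xi_j)\}$. For $1\le a\le k$ these variables have mean zero. For $0\le a\le k$ their second moments are bounded in terms of $k$ and $C_0$. The multinomial formula gives
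$$
D_g(w^{(k)})=k!\,E\Big[\Phi(\boldsymbol\xi)\sum_j\sum_{|\alpha|=k}\mathbf v_j^\alpha\,G_{j,\alpha_j}\prod_{i\ne j}H_{i,\alpha_i}\Big]. \tag{9}
$$
For $w=g$ the double sum is $J(T_k)$. Part (I) follows from (5) and Lemma 1 with $q=2$.

For (II), Part (I) allows us to subtract $(\int w)g$ from $w$, so assume that $\int w=0$. Then $EG_{j,0}=0$ as well. Two terms of the double sum in (9) are now orthogonal unless they have the same set $\{j\}\cup\operatorname{supp}\alpha$. The number of terms that share a given set is bounded in terms of $k$. The second moment of the double sum is therefore at most
$$
C\sum_j\sum_{|\alpha|=k}\mathbf v_j^{2\alpha}\le C\sum_j\|\mathbf v_j\|^{2k}=C\sum_j\ell_j^k\le CN_k,
$$
where the last step uses that $k$ is even. □

### A.4. Moving a single cumulant

Let $\gamma_\lambda$ be the density proportional to $\operatorname{sech}(\lambda x)$. It satisfies
$$
e^{-\lambda|y|}\le\frac{\gamma_\lambda(x-y)}{\gamma_\lambda(x)}\le e^{\lambda|y|},\qquad|\gamma_\lambda^{(l)}|\le C_{l,\lambda}\gamma_\lambda. \tag{10}
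$$
Its characteristic function has no real zeros, and $\int e^{|x|}\gamma_\lambda\to1$ as $\lambda\to\infty$.

**Lemma 3.** *For each $k\ge1$ there are $t_0>0$ and smooth positive densities $h_t$, $0\le t\le t_0$, such that:*

*(I) $\int e^{|x|}h_t\le2$, and $|h_t^{(l)}|\le C_lh_{t'}$ for all $l\ge0$ and all $t,t'$.*

*(II) $\partial_th_t=(-1)^kh_t^{(k)}/k!$ and $\kappa_k(h_t)=\kappa_k(h_0)+t$.*

*(III) $h_0$ is a Schwartz function whose characteristic function has no real zeros.*

*Proof.* Fix $\lambda$ with $\int e^{|x|}\gamma_\lambda\le3/2$. For $\delta>0$ define a real, possibly signed, kernel $\omega_t$ of integral one by
$$
\int e^{izy}\omega_t(y)\,dy=\exp\{-(\delta z)^{2k}+t(iz)^k/k!\}.
$$
The right side is entire and decays rapidly in every horizontal strip. Shifting the contour in the inversion formula gives $|\omega_t(y)|\le C_\delta e^{-(\lambda+1)|y|}$ for $0\le t\le1$. Hence
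$$
\epsilon(\delta,t)=\int|\omega_t(y)|(e^{\lambda|y|}-1)\,dy
$$
is continuous in $t$. The kernel $\omega_0$ is a fixed kernel rescaled by $\delta$, so $\epsilon(\delta,0)\to0$ as $\delta\to0$. Choose $\delta$ and then $t_0$ so that $\epsilon(\delta,t)\le1/3$ for $t\le t_0$.

Set $h_t=\gamma_\lambda*\omega_t$. By (10), $|h_t-\gamma_\lambda|\le\gamma_\lambda/3$ and $|h_t^{(l)}|\le C_l\gamma_\lambda$. This gives positivity and (I). Parts (II) and (III) are read off from the characteristic function. □

### A.5. From cumulants to functionals

**Lemma 4.** *Let $\mathcal H\subset\mathcal G$ be closed, and suppose that $N_k\to\infty$ for all $k$ in a set $\mathcal K$. Let $F$ be a continuous map from $\mathcal H$ to a metric space, determined by $(\kappa_k)_{k\in\mathcal K}$. Then $F$ has an estimator that is uniformly consistent on $\mathcal H$.*

*Proof.* Put
$$
d(g,g')=\sum_{k\in\mathcal K}2^{-k}\min\{1,|\kappa_k(g)-\kappa_k(g')|\},
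$$
and let $\hat d(g)$ be the same sum with $\hat\kappa_k$ in place of $\kappa_k(g')$. Theorem 1(I), whose proof does not use this lemma, gives $\sup_gE_g\hat d(g)\to0$. Choose $\hat g$ from a countable dense subset of $\mathcal H$ with $\hat d(\hat g)\le\inf_{\mathcal H}\hat d+1/p$. Then $d(\hat g,g)\le2\hat d(g)+1/p$.

For $\epsilon>0$, the pairs with $\operatorname{dist}(F(g),F(g'))\ge\epsilon$ form a compact set. On it $d$ is continuous and positive, hence bounded away from zero. Thus $F(\hat g)$ is uniformly consistent. □

### A.6. Matching moments

The next lemma is a form of the standard moment matching argument; see Cai and Low (2011) and Wu and Yang (2020).

**Lemma 5.** *Let $b,b'$ be random variables in $[-1,1]$ with the same first $L-1$ moments. Let $\mathbf G$ be an independent random vector and $\mathbf v$ a fixed vector. The total variation distance between $b\mathbf v+\mathbf G$ and $b'\mathbf v+\mathbf G$ is at most:*

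*(I) $\|\partial_{\mathbf v}^L\rho\|_1/L!$, if $\mathbf G$ has a smooth density $\rho$;*

*(II) $B^L/\sqrt{L!}$, if $\mathbf G$ is normal and $\mathbf v\mathbf v^T\preceq B^2\operatorname{Cov}(\mathbf G)$.*

*Proof.* Expand $\rho(\mathbf y-b\mathbf v)$ in powers of $b$. The terms of degree less than $L$ have the same expectation under both laws, and the remainder has $L^1$ norm at most $\|\partial_{\mathbf v}^L\rho\|_1/L!$. This proves (I).

For (II), write $\mathbf G$ as $Z\mathbf v$ plus an independent vector, with $Z\sim N(0,B^{-2})$. Apply (I) to $b+Z$ and $b'+Z$. By the orthogonality relation for Hermite polynomials, the $L$-th derivative of the density of $Z$ has $L^1$ norm at most $B^L\sqrt{L!}$. □

## Appendix B: Proofs

### B.1. Proof of Proposition 1

Part (I) follows from (5) and $|M_{ij}|\le1$.

In (II), the trace bound follows from $0\preceq\mathbf M\preceq\mathbf I$, and the lower bound on $N_k$ keeps only the diagonal terms. For the upper bound, $M_{ij}^2\le\ell_i\ell_j$ gives
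$$
M_{ij}^k\le M_{ij}^2(\ell_i^{k-2}+\ell_j^{k-2})/2.
$$
Sum this inequality and use $\sum_iM_{ij}^2\le\ell_j$, which holds because $\mathbf M^2\preceq\mathbf M$.

In (III), the difference of the entrywise $k$-th powers of $\mathbf M''$ and $\mathbf M'$ is a sum of entrywise products of the matrices $\mathbf M''-\mathbf M'$, $\mathbf M''$ and $\mathbf M'$. It is positive semidefinite by Schur's product theorem. Replacing $\mathbf X$ by $c\mathbf X$ replaces $\mathbf M$ by $\mathbf X^T(\mathbf X\mathbf X^T+c^{-2}\boldsymbol\Omega)^-\mathbf X$, which lies between $\mathbf M$ and $c^2\mathbf M$. □

### B.2. Proof of Theorem 1

**Part (I).** Define the Appell polynomials $H_{i,a}=[z^a]\,e^{z\xi_i}/Ee^{z\xi_i}$, which have mean zero for $a\ge1$. For complex $|z|\le1/4$, convexity gives
$$
|Ee^{z\xi_i}-1|\le(Ee^{|\xi_i|}-1)/4\le1/2.
$$
Cauchy's estimates then yield
$$
\big|[z^l](Ee^{z\xi_i})^{-1}\big|\le2\cdot4^l,\qquad|\kappa_l|\le4^l\,l!. \tag{11}
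$$
For $r\ge2$ we have $E|\xi_i|^r\le3(r/e)^r\le r^r$. Therefore $\|\xi_i^l\|_q/l!\le(eq)^l$ for $q\ge2$, and
$$
\|H_{i,a}\|_q\le\sum_{l=0}^a2\cdot4^{a-l}(eq)^l\le2(a+1)(eq)^a\le(11q)^a,\qquad a\ge1 .
$$
By Lemma 1, every symmetric tensor $T$ of order $b$ satisfies
$$
\|J(T)\|_q\le(11q^2)^b\|T\|. \tag{12}
$$

By (4) and independence,
$$
e^{z\hat\beta_j}/Ee^{z\hat\beta_j}=\sum_{b\ge0}z^bJ(\mathbf v_j^{\otimes b}).
$$
Put $\Delta_a=(\hat\kappa_a-\kappa_a)/a!$. If $N_l>0$, then by (2) the estimating equation (3) of order $l$ reads
$$
\sum_j[z^l]\Big\{\sum_{b\ge0}z^bJ(\mathbf v_j^{\otimes b})\Big\}\exp\Big\{-\sum_{a\le l}\Delta_as_{j,a}z^a\Big\}=0 .
$$
Expanding the exponential, we get
$$
\sum_{\mathbf a}\frac{(-1)^r}{r!}\Delta_{a_1}\cdots\Delta_{a_r}J(T_{l,\mathbf a})=0,\qquad T_{l,\mathbf a}=\sum_js_{j,a_1}\cdots s_{j,a_r}\mathbf v_j^{\otimes b}. \tag{13}
$$
The sum runs over all tuples $\mathbf a=(a_1,\dots,a_r)$ of positive integers, $r\ge0$, such that $b=l-\sum_ia_i\ge0$.

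By (5), $T_{l,\mathbf a}$ is the contraction of $T_l$ with $T_{a_1}\otimes\dots\otimes T_{a_r}$. The Cauchy–Schwarz inequality gives
$$
\|T_{l,\mathbf a}\|\le(N_lN_{a_1}\cdots N_{a_r})^{1/2}. \tag{14}
$$
Let $Z_{l,\mathbf a}$ be $J(T_{l,\mathbf a})$ divided by the right side of (14), with $0/0=0$, and let $U_a=|\Delta_a|\sqrt{N_a}$. The term $\mathbf a=(l)$ in (13) equals $-\Delta_lN_l$. Hence
$$
U_l\le\sum_{\mathbf a\ne(l)}\frac1{r!}U_{a_1}\cdots U_{a_r}|Z_{l,\mathbf a}|. \tag{15}
$$
This holds trivially when $N_l=0$ as well.

Fix $k$ and consider $l\le k$. By (12) and (14), $\|Z_{l,\mathbf a}\|_{2k/b}\le(44k^2)^b$ for $b\ge1$, while $|Z_{l,\mathbf a}|\le1$ for $b=0$. Put
$$
y_l=\|U_l\|_{2k/l}/(44k^2)^l.
$$
Since $l=b+\sum_ia_i$, Hölder's inequality turns (15) into
$$
y_l\le\sum_{\mathbf a\ne(l)}\frac{y_{a_1}\cdots y_{a_r}}{r!}.
$$
In this sum every $a_i$ is less than $l$, and tuples with $b=0$ and $r\le1$ do not occur. Therefore $S_l=\sum_{a\le l}8^{-a}y_a$, with $S_0=0$, satisfies
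$$
S_l\le\tfrac87e^{S_{l-1}}-1-S_{l-1}.
$$
The right side increases with $S_{l-1}\ge0$ and is below $0.22$ at $S_{l-1}=1/4$. By induction $S_k\le1/4$, so $y_k\le8^k$. We conclude that
$$
\sqrt{N_k}\,\|\hat\kappa_k-\kappa_k\|_2=k!\,\|U_k\|_2\le k!\,(352k^2)^k\le(8k)^{3k}.
$$

**Upper bounds in (II) and (III).** Truncate each $\hat\kappa_k$ to the bounded interval given by (11). Its risk is then at most $C_k/(1+N_k)$. If $f$ has degree $d$, then $\theta_f$ is a polynomial in $\kappa_1,\dots,\kappa_d$, and it is Lipschitz on the product of these intervals. Substituting the truncated estimates gives the bound in (III).

**Lower bounds in (II) and (III).** Let $F=\kappa_k$, or let $F=\theta_f$ for any $f$ that is not a polynomial of degree less than $k$. We construct a path $g_t\in\mathcal G$, $0\le t\le t_1$, which does not depend on the design and satisfies
$$
|F(g_t)-F(g_0)|\ge ct,\qquad\mathrm{TV}(P_{g_t},P_{g_0})\le Ct\sqrt{N_k}. \tag{16}
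$$

For $F=\kappa_k$, take $g_t=h_t$ from Lemma 3.

For $F=\theta_f$, put $I(b)=\int f(x)h_0^{(k)}(x-b)\,dx$. Suppose that $I$ vanishes identically. Taking Fourier transforms of tempered distributions and using Lemma 3(III) gives $f^{(k)}=0$, which is excluded. We can therefore choose $b$ and a small $\eta\ge0$ such that
$$
(1-\eta)I(0)+\eta I(b)\ne0,\qquad 2\eta e^{|b|}\le1.
$$
Then $g_t=(1-\eta)h_t+\eta h_t(\cdot-b)$ lies in $\mathcal G$, and $\theta_f(g_t)$ has a non-zero derivative at $t=0$. This gives the first inequality in (16) for small $t_1$.

In both cases $\partial_tg_t=(-1)^kg_t^{(k)}/k!$ and $|g_t^{(l)}|\le C_lg_t$. The second inequality in (16) follows from (8) and Lemma 2(I).

Now take $t=c'(1+N_k)^{-1/2}$ with $c'$ small. Then (6) gives $R(F)\ge c''/(1+N_k)$. For a polynomial of degree $d$ this applies to every $k\le d$. □

### B.3. Proof of Theorem 2

The functional $\theta_f$ is continuous on $\mathcal G$ by uniform integrability. Part (I) therefore follows from Lemma 4.

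In (II), sufficiency follows from Theorem 1(III). For necessity, take a subsequence along which $N_{k^*}$ is bounded, and use (16) with $k=k^*$. For a small fixed $t>0$ we have $\mathrm{TV}(P_{g_t},P_{g_0})\le1/2$ along the subsequence, while $\theta_f(g_t)\ne\theta_f(g_0)$. Hence neither $\theta_f$ nor $g$ is estimable. □

### B.4. Proof of Theorem 3

Sufficiency follows from Lemma 4, using in (II) that the odd cumulants vanish on $\mathcal G_s$.

For necessity, let $k$ be the order in the statement, which we may assume finite. In both parts $N_k+N_{k+1}$ is bounded along a subsequence. Let $F$ be continuous and estimable.

First let $\nu,\nu'$ be compactly supported members of the class with the same first $k-1$ moments. Assume that $\int e^{|x|}d\nu$ and $\int e^{|x|}d\nu'$ are less than $3$. For large $\lambda$ the path
$$
g_t=\{(1-t)\nu+t\nu'\}*\gamma_\lambda,\qquad0\le t\le1,
$$
stays in the class. Because the moments match, the function
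$$
w_0(x)=\frac1{(k-1)!}\int_{y<x}(x-y)^{k-1}\,d(\nu'-\nu)(y)
$$
is bounded and compactly supported. With $w=w_0*\gamma_\lambda$ we have $\partial_tg_t=w^{(k)}$. By (10), $g_t$ is comparable to $\gamma_\lambda$, and $g_t$, $w$ and each of their derivatives are bounded by multiples of $\gamma_\lambda$, uniformly in $t$.

If $k$ is even, apply Lemma 2(II). If $k$ is odd, put $c=\int w$ and
$$
w_1(x)=\int_{-\infty}^x(w-cg_t)=-\int_x^\infty(w-cg_t).
$$
Then $w_1$ and its derivatives are bounded by multiples of $\gamma_\lambda$, and $\partial_tg_t=cg_t^{(k)}+w_1^{(k+1)}$. Apply Lemma 2(I) to the first term and Lemma 2(II) to the second. In either case,
$$
\mathrm{TV}(P_{g_t},P_{g_{t'}})\le C|t-t'|\sqrt{N_k+N_{k+1}} .
$$
Estimability now forces $t\mapsto F(g_t)$ to be locally constant. Thus $F(\nu*\gamma_\lambda)=F(\nu'*\gamma_\lambda)$, and letting $\lambda\to\infty$ gives $F(\nu)=F(\nu')$.

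Finally, let $g,g'$ be any two members of the class with the same first $k-1$ moments. By Carathéodory's theorem, the restriction of each to $\{|x|>r\}$ can be replaced by a finitely supported measure with the same integrals of $1,x,\dots,x^{k-1}$ and $e^{|x|}$. In (II), symmetrize this measure. Mixing the resulting distributions with a point mass at zero of weight $\epsilon$ gives a pair $\nu,\nu'$ as above. Letting $r\to\infty$ and $\epsilon\to0$ yields $F(g)=F(g')$. □

### B.5. Proof of Theorem 4

**Sufficiency.** By Proposition 1(II), $N_k\to\infty$ for all even $k$. The even cumulants of $g$ determine the law of $\beta_1-\beta_2$. Hence, by Lemma 4, each functional
$$
F_r(g)=E_ge^{-r(\beta_1-\beta_2)^2},\qquad r=1,2,\dots,
$$
has a uniformly consistent estimator $\hat F_r$ with values in $[0,1]$. If $r_p\to\infty$ slowly enough, then $\sup_gE_g|\hat F_{r_p}-F_{r_p}(g)|\to0$. For $g\in\mathcal G_0$ we have $F_r(g)\to P(\beta_1=\beta_2)=g(\{0\})^2$. Thus $1-\hat F_{r_p}^{1/2}$ is consistent for $\pi$.

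**Necessity.** Suppose that $\sum_j\ell_j^k\le C_0$ along a subsequence, and let $L=2k+2$. Let $\nu'$ be uniform on $[-1,1]$. There is a polynomial $r$ such that $\int ur\,d\nu'=u(0)$ for every polynomial $u$ of degree less than $L$. For small $\epsilon>0$,
$$
\nu=\epsilon\delta_0+(1-\epsilon r)\nu'
$$
is a probability measure with the same first $L-1$ moments as $\nu'$. Let $g=\{N(0,1)+\nu\}/2$ and $g'=\{N(0,1)+\nu'\}/2$. Both lie in $\mathcal G_0$ and $\pi(g)\ne\pi(g')$. It suffices to show that $\mathrm{TV}(P_g,P_{g'})$ stays away from one along the subsequence.

Generate $\boldsymbol\beta$ using independent fair signs $\eta_j$. The coefficient $\beta_j$ is standard normal if $\eta_j=-1$, and is drawn from $\nu$ or $\nu'$ if $\eta_j=1$. For $\delta>0$ put
$$
\mathcal I=\{j:\ell_j\le\delta\},\qquad \mathbf R=\sum_{j\in\mathcal I}\eta_j\mathbf v_j\mathbf v_j^T.
$$
The matrix Khintchine inequality (see Mackey et al., 2014, Section 7) states that, for symmetric matrices $\mathbf B_j$,
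$$
E\operatorname{tr}\Big(\sum_j\eta_j\mathbf B_j\Big)^{2k}\le(2k-1)^k\operatorname{tr}\Big(\sum_j\mathbf B_j^2\Big)^k.
$$
Therefore
$$
E\|\mathbf R\|^{2k}\le(2k)^k\operatorname{tr}\Big(\sum_{j\in\mathcal I}\ell_j\mathbf v_j\mathbf v_j^T\Big)^k\le(2k)^k\sum_{j\in\mathcal I}\ell_j^{k+1}\le(2k)^kC_0\delta .
$$
For the middle step, note that $\sum_j(\mathbf u^T\mathbf v_j)^2\le1$ for every unit vector $\mathbf u$. Jensen's inequality gives $\{\sum_{\mathcal I}\ell_j(\mathbf u^T\mathbf v_j)^2\}^k\le\sum_{\mathcal I}\ell_j^k(\mathbf u^T\mathbf v_j)^2$, and we sum over an eigenbasis.

Fix $\delta$ so small that $(8k)^kC_0\delta\le1/2$ and $4^{k+1}C_0\delta\le1/2$. Let $\mathcal A$ be the event that $\|\mathbf R\|\le1/2$ and $\eta_j=-1$ for all $j\notin\mathcal I$. At most $C_0\delta^{-k}$ indices lie outside $\mathcal I$. By Markov's inequality and independence,
$$
P(\mathcal A)\ge2^{-1-C_0\delta^{-k}}.
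$$

Condition on signs in $\mathcal A$, and let $S=\{j:\eta_j=1\}\subset\mathcal I$. The data are a function of
$$
\mathbf Q\boldsymbol\xi=\sum_{j\in S}\beta_j\mathbf v_j+\mathbf G,
$$
where $\mathbf G$ is normal, independent of $(\beta_j)_{j\in S}$, and has covariance
$$
\mathbf Q-\sum_{j\in S}\mathbf v_j\mathbf v_j^T=\mathbf Q-\frac12\sum_{j\in\mathcal I}\mathbf v_j\mathbf v_j^T-\frac12\mathbf R\succeq\frac14\mathbf Q .
$$
In particular $\mathbf v_j\mathbf v_j^T\preceq4\ell_j\operatorname{Cov}(\mathbf G)$. Replace $\nu$ by $\nu'$ one coordinate at a time. By Lemma 5(II), the conditional total variation distance is at most $\sum_{j\in\mathcal I}(4\ell_j)^{k+1}\le1/2$. Hence $\mathrm{TV}(P_g,P_{g'})\le1-P(\mathcal A)/2$. □

### B.6. Proof of Theorem 5

**Part (I).** Since $W_1\le2$ on $\mathcal S$, we may assume that $K$ exceeds a large absolute constant. Let $d=\lfloor K/20\rfloor$. For even $a\le d$ we have $N_a\ge N_K\ge K^K$. Let $\hat g\in\mathcal S$ minimize the largest of the differences $|\kappa_a(\hat g)-\hat\kappa_a|$ over these $a$. By Theorem 1(I), $\Delta=\max_{a\le d}|\kappa_a(\hat g)-\kappa_a(g)|$ satisfies
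$$
E\Delta\le2d(8d)^{3d}K^{-K/2}.
$$
A moment of order $l\le d$ is a sum of at most $d^d$ products of cumulants whose orders add up to $l$. By (11), $|\kappa_a|\le(4d)^a$. Hence the first $d$ moments of $\hat g$ and $g$ differ by at most $d(4d^2)^d\Delta$.

We pass from moments to $W_1$ as in Kong and Valiant (2017). By Jackson's theorem, a 1-Lipschitz function on $[-1,1]$ that vanishes at zero is within $C/d$ of a polynomial of degree $d$. Expanding this polynomial in Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C^d$. By Kantorovich duality,
$$
EW_1(\hat g,g)\le\frac Cd+(Cd)^{5d}K^{-K/2}\le\frac Cd+\Big(\frac CK\Big)^{K/4}\le\frac{C'}K .
$$

**Part (II).** Let $k>K$ be an even integer, to be chosen below, and let $L=10k$. Let $\vartheta$ be uniform on the $L$ multiples of $2\pi/L$ on the circle. Let $\nu$ and $\nu'$ be the laws of $\frac12\cos\vartheta$ and $\frac12\cos(\vartheta+\pi/L)$. They are symmetric. Their first $L-1$ moments agree, because both grids integrate trigonometric polynomials of degree less than $L$ exactly.

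The distance from $\frac12\cos\vartheta$ to the support of $\nu'$ is
$$
\sin\Big(\frac\pi{2L}\Big)\min_\pm\Big|\sin\Big(\vartheta\pm\frac\pi{2L}\Big)\Big|\ge\frac1L\Big(|\sin\vartheta|-\frac\pi{2L}\Big).
$$
Since $E|\sin\vartheta|\ge E\sin^2\vartheta=1/2$, we get $W_1(\nu,\nu')\ge1/(4L)$.

Fix a smooth symmetric density supported on $[-1,1]$ with finite Fisher information. Rescale it by the factor $1/(16L^2)$, and let $\tau$ be the $L$-fold convolution of the result. Then $\tau$ is supported on $|x|\le1/(16L)$. Thus $g=\nu*\tau$ and $g'=\nu'*\tau$ lie in $\mathcal S$, and $W_1(g,g')\ge1/(8L)$.

Write $\beta_j=b_j+u_j$, where $u_j\sim\tau$ and $b_j$ has law $\nu$ or $\nu'$. Change the laws of the $b_j$ one at a time, and let $t_j$ be the total variation distance between the laws of $\mathbf Y$ before and after step $j$. We bound $t_j$ in two ways.

The density $\rho$ of $(\mathbf u,\boldsymbol\zeta)$ is the $L$-fold convolution of a product density $\tilde\rho$ whose factors have Fisher information at most $CL^4$. The scores of these factors are independent and centered, so $\|\partial_{\mathbf v}\tilde\rho\|_1\le CL^2\|\mathbf v\|$. Placing one derivative on each convolution factor gives
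$$
\|\partial_{\mathbf v}^L\rho\|_1\le(CL^2\|\mathbf v\|)^L.
$$
By (4), $\mathbf Y$ equals $\mathbf A\{b_j\mathbf v_j+(\mathbf u,\boldsymbol\zeta)\}$ plus an independent vector. Lemma 5(I) gives $t_j\le(CL\sqrt{\ell_j})^L$.

Lemma 5(II), applied to $b_j\mathbf x_j+\boldsymbol\varepsilon$, gives $t_j\le(2B/\sqrt L)^L$.

The geometric mean of the two bounds, with weights $1/5$ and $4/5$, yields $t_j\le(C_B\ell_j/k^2)^k$. Since $k$ is even and exceeds $K$, we have $\sum_j\ell_j^k\le N_k<k^k$. Hence
$$
\mathrm{TV}(P_g,P_{g'})\le\sum_jt_j\le(C_B/k)^k .
$$
Let $k$ be the smallest even integer greater than $\max(K,2C_B)$. The last bound is then at most $1/2$, and by (6) the minimax risk is at least $1/(32L)\ge c_B/(1+K)$. □

### B.7. Proof of Proposition 2

Let $\boldsymbol\Pi$ be the projection onto the eigenvectors of $\boldsymbol\Sigma$ whose eigenvalues are at most $2k+2$. Since $\operatorname{tr}\boldsymbol\Sigma=p$, the rank $r$ of $\mathbf I-\boldsymbol\Pi$ is at most $p/(2k+2)$. Bernoulli's inequality gives $\sum_j\Pi_{jj}^k\ge p-kr$. For $k\ge2$,
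$$
\sum_{i\ne j}|\Pi_{ij}|^k\le\sum_{i\ne j}\Pi_{ij}^2\le r.
$$
Hence $\sum_{i,j}\Pi_{ij}^k\ge p/2$. Since $\mathbf M\succeq\boldsymbol\Pi/(2k+3)$, the bound on $N_k$ follows from Proposition 1(III).

Part (I) now follows from Theorem 1. Part (II) follows from Lemma 4, Proposition 1(II) and Theorem 4. Part (III) follows from Theorem 2. □

### B.8. Proof of Proposition 3

**Part (I).** With probability tending to one, $\|\mathbf X\|\le3$, and then $\mathbf X^T\mathbf X/10\preceq\mathbf M\preceq\mathbf X^T\mathbf X$. By Proposition 1(III), $N_k$ is within a factor $10^k$ of $\sum_{i,j}(\mathbf x_i^T\mathbf x_j)^k$.

For $k=1$ this sum has the $\chi_n^2$ distribution. For $k=2$ it is at least $\{\operatorname{tr}(\mathbf X\mathbf X^T)\}^2/n=n\{1+o_P(1)\}$.

For $k\ge3$ the diagonal terms add up to $\{1+o_P(1)\}n^k/p^{k-1}$. For $i\ne j$ we have
$$
E|\mathbf x_i^T\mathbf x_j|^l\le C_l(n/p^2)^{l/2}\le C_lp^{-l/2},
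$$
so the off-diagonal sum is $O_P(1)$ when $k\ge4$. When $k=3$, the terms belonging to distinct unordered pairs are centered and uncorrelated by sign symmetry, and their sum has variance $O(1/p)$. This proves (I).

**Part (II).** Here $\mathbf X\mathbf X^T=\mathbf I$ and $\mathbf M=\mathbf X^T\mathbf X/2$. This matrix has $p^2/n$ non-zero entries, all equal to $n/(2p)$. □

## References

Avram, F., Taqqu, M. S. (1987). Noncentral limit theorems and Appell polynomials. *Annals of Probability*, **15**, 767–775.

Azriel, D., Schwartzman, A. (2020). Estimation of linear projections of non-sparse coefficients in high-dimensional regression. *Electronic Journal of Statistics*, **14**, 174–206.

Bulik-Sullivan, B. K., et al. (2015). LD Score regression distinguishes confounding from polygenicity in genome-wide association studies. *Nature Genetics*, **47**, 291–295.

Cai, T. T., Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, **39**, 1012–1041.

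Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, **101**, 269–284.

Dicker, L. H., Erdogdu, M. A. (2017). Flexible results for quadratic forms with applications to variance components estimation. *Annals of Statistics*, **45**, 386–414.

Fan, Z., Guan, L., Shen, Y., Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

Fan, Z., Shen, Y., Wang, H., Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

Han, Q., Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

Janson, L., Foygel Barber, R., Candès, E. J. (2017). EigenPrism: Inference for high dimensional signal-to-noise ratios. *Journal of the Royal Statistical Society, Series B*, **79**, 1037–1065.

Jin, J. (2008). Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society, Series B*, **70**, 461–493.

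Kong, W., Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, **45**, 2218–2247.

Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B., Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, **42**, 906–945.

Mukherjee, S., Sen, B., Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

O'Connor, L. J. (2021). The distribution of common-variant effect sizes. *Nature Genetics*, **53**, 1243–1249.

O'Connor, L. J., et al. (2019). Extreme polygenicity of complex traits is explained by negative selection. *American Journal of Human Genetics*, **105**, 456–476.

Rao, C. R. (1971). Estimation of variance and covariance components—MINQUE theory. *Journal of Multivariate Analysis*, **1**, 257–275.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, **22**, 146–163.

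*Semiparametric inference for empirical coefficient functionals with inconsistent high-dimensional nuisance estimates* (2026). arXiv:2612.26386.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, **2**, 101–112.

Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, **48**, 1981–2007.

Zamir, R. (1998). A proof of the Fisher information inequality via a data processing argument. *IEEE Transactions on Information Theory*, **44**, 1246–1250.
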